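# A short convergence proof for the simplex method on pure-supply infinite networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ryan, Smith and Epelman introduced a layered simplex method for uncapacitated flow problems on locally finite, acyclic infinite networks with bounded nonnegative supplies, geometrically discounted costs and stages of limited growth. They proved that its iterates converge in value to the optimum, and converge along a subsequence to an extremal optimal flow. We give a short, self-contained proof of this theorem. Node potentials decrease with each pivot, so they have a limit, and this limit certifies optimality. The proof needs no prior existence theorem for optimal flows, no continuity of the objective and no decomposition into cycles. It also dispenses with two of the original hypotheses, integer supplies and summable costs.

**Keywords:** network simplex method, infinite networks, node potentials

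**AMS subject classifications:** 90C35, 90C49, 05C63

## 1 Introduction

The finite network simplex method reaches an optimum because it has finitely many bases and can be kept from repeating one. On an infinite network, such as one that models planning over an unbounded horizon, this reasoning fails. A method can improve forever and still approach the wrong value.

Sharkey and Romeijn [14] developed a simplex method for a class of capacitated infinite networks. Ryan, Smith and Epelman [12] treated uncapacitated *pure-supply* networks. These are locally finite and acyclic, with bounded nonnegative supplies, discounted costs and a limit on the growth of their stages (see Section 2). Their method pivots within a finite layer of the graph until no improving arc remains there, and then enlarges the layer. Their main result [12, Theorem 4.8] is that the objective values converge to the optimum and that a subsequence of iterates converges to an extremal optimal flow. The later, more general convergence theorems of [5] and [15] assume nondegeneracy, which pure-supply problems need not satisfy.

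The proof in [12] first obtains an optimal flow from Tychonoff's theorem, a continuity theorem from [13] and Bauer's minimum principle. It draws on the extreme point theory of [9], and derives an optimality condition by decomposing circulations into infinitely many cycles. It then excludes cycling by means of an auxiliary network, and follows the reduced costs along a convergent sequence of trees.

Our goal is to prove the same theorem without this machinery. We track the *potential* of each node, which is the cost of its tree path to infinity. Every pivot lowers some potential and raises none, even when the flow does not change. This one fact excludes cycling and makes the whole sequence of potentials converge. The limiting reduced costs are nonnegative, and a summation by parts then gives the optimal value. A diagonal selection of trees is needed only for the statement about subsequences.

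The ingredients are familiar. Monotonicity of potentials is Howard's policy improvement principle [6], and it also underlies Cunningham's strongly feasible trees [3] (see [1]). Simplex methods for infinite Markov decision processes exploit the same link with policy iteration [4, 7]. The requirement that nothing be neglected forever is standard in asynchronous dynamic programming [2]. Summation by parts against dual variables that decay at infinity is the transversality argument of [8, 14]. The closest work in spirit is the dual-ascent method of Ryan and Smith [11], a different algorithm whose improving dual solutions converge pointwise to a dual optimum.

From [12] itself we keep the stagewise bound on flows, the count of trees reachable within a layer, and the selection of a limit tree. We reprove each in a few lines. The potentials also appear in [12, Section 7], but only after convergence has been established. Our contribution is to base the convergence proof on them.

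Section 2 sets up the problem and proves a cost identity. Section 3 describes the flow and potentials of a tree. Section 4 states the algorithm and proves the theorem. Section 5 records two by-products, and Section 6 concludes.

## 2 Pure-supply problems

### 2.1 Stages and layers

Let $G=(\mathcal N,\mathcal A)$ be a countably infinite directed graph. Write $O(i)=\{j:(i,j)\in\mathcal A\}$ and $I(i)=\{h:(h,i)\in\mathcal A\}$.

**Assumption 1.** The graph $G$ is locally finite, and any two nodes are joined by a finite undirected path. There is no finite directed cycle and no two-way infinite directed path. Every node has an outgoing arc.

The last condition is the normalization made in [12] so that the algorithm can start.

The *stage* $s(i)$ is the largest number of arcs in a directed path ending at $i$. It is finite. Otherwise König's lemma would give an infinite directed path into $i$, and following outgoing arcs from $i$ would extend it to a two-way infinite one. Let $S_k=\{i:s(i)=k\}$. These are the stages of [12], obtained there by repeatedly deleting the nodes of in-degree zero. Note that $s(j)\ge s(i)+1$ for every arc $(i,j)$.

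Fix a node $r$. For $n\ge0$, the *layer* $A_n$ is the set of arcs whose ends both lie within undirected distance $n$ of $r$. The layers are finite and nested, and their union is $\mathcal A$.

### 2.2 Supplies and costs

Node $i$ has supply $b_i$, and arc $(i,j)$ has cost $c_{ij}$.

**Assumption 2.** There are constants $\bar b\ge 0$, $\gamma>0$, $\beta\in(0,1)$ and a real-valued function $g$ such that, for all nodes, arcs and stages,

$$0\le b_i\le\bar b,\qquad |c_{ij}|\le\gamma\beta^{s(i)},\qquad |S_k|\le g(k),$$

and $\sum_{k\ge0}\beta^k\sum_{\ell\le k}g(\ell)<\infty$.

Both assumptions hold throughout. Every pure-supply network in the sense of [12] satisfies them. That paper also requires integer supplies and $c\in\ell_1(\mathcal A)$, which we do not use. Since stages are finite, we may number the nodes $1,2,\dots$ stage by stage, so that $i<j$ for every arc $(i,j)$.

A *feasible flow* is a vector $x\ge0$ satisfying

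$$\sum_{j\in O(i)}x_{ij}-\sum_{h\in I(i)}x_{hi}=b_i\qquad(i\in\mathcal N).\tag{2.1}$$

It is *extremal* if it is not a strict convex combination of two other feasible flows. Problem $(P)$ is to minimize $Z(x)=\sum_{(i,j)\in\mathcal A}c_{ij}x_{ij}$ over feasible flows, and $Z^\star$ denotes the infimum.

### 2.3 A cost identity

Put $w_i=\gamma\beta^{s(i)}/(1-\beta)$. Assumption 2 gives $\sum_i w_i<\infty$. For a vector $\pi$ with $|\pi_i|\le w_i$ for all $i$, define

$$D(\pi)=\sum_{i\in\mathcal N}b_i\pi_i,\qquad \bar c_{ij}(\pi)=c_{ij}-\pi_i+\pi_j .$$

**Lemma 2.1.** *If $x$ is a feasible flow and $|\pi_i|\le w_i$ for all $i$, then*

$$Z(x)=D(\pi)+\sum_{a\in\mathcal A}\bar c_a(\pi)\,x_a,\tag{2.2}$$

*and all three series converge absolutely.*

*Proof.* No arc enters the finite set $S_0\cup\dots\cup S_k$, and every arc with tail in $S_k$ leaves it. Adding (2.1) over this set shows that the arcs with tails in $S_k$ carry total flow at most $\bar b\sum_{\ell\le k}g(\ell)$. By Assumption 2, therefore, $\sum_{(i,j)}w_ix_{ij}<\infty$. On each arc $(i,j)$, the numbers $|c_{ij}|$, $|\pi_i|$ and $|\pi_j|$ are at most $w_i$. So the series converge absolutely, and we may collect terms by node:

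$$\sum_{(i,j)\in\mathcal A}(\pi_i-\pi_j)x_{ij}=\sum_{i\in\mathcal N}\pi_i\Big(\sum_{j\in O(i)}x_{ij}-\sum_{h\in I(i)}x_{hi}\Big)=D(\pi).$$

This is (2.2). ∎

## 3 Tree flows and potentials

A *tree* will mean a set $T$ of arcs containing exactly one outgoing arc at each node. These are the spanning in-trees rooted at infinity on which the method of [12] operates. Following the arcs of $T$ from node $i$ traces an infinite directed path $P_i^T$.

**Lemma 3.1.** *For each tree $T$, exactly one feasible flow $x^T$ vanishes outside $T$, and it is extremal. Its values on the arcs leaving nodes $1,\dots,k$ depend only on the arcs of $T$ at those nodes.*

*Proof.* For a vector vanishing outside $T$, equation (2.1) reads

$$x_{ij}=b_i+\sum_{h\in I(i)}x_{hi},\qquad\text{where }(i,j)\in T.$$

Each $h$ in the sum is smaller than $i$. These equations thus determine nonnegative values successively at nodes $1,2,\dots$, which proves existence, uniqueness and the last assertion. If $x^T$ is a strict convex combination of two feasible flows, both vanish outside $T$ by nonnegativity, so both equal $x^T$. ∎

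The *potential* of node $i$ is

$$\pi_i^T=\sum_{a\in P_i^T}c_a .$$

Stages increase along $P_i^T$, so this series converges absolutely and $|\pi_i^T|\le w_i$. The *reduced cost* of arc $a$ with respect to $T$ is $\bar c_a(\pi^T)$. It is zero on $T$, because $\pi^T_i=c_{ij}+\pi^T_j$ for $(i,j)\in T$. Lemma 2.1 now gives

$$Z(x^T)=D(\pi^T).\tag{3.1}$$

**Remark 3.2.** These definitions agree with those of [12]. There the flow of a tree is obtained by sending each supply $b_i$ along $P_i^T$. That flow is feasible and vanishes outside $T$, so it is $x^T$. The reduced cost of $(i,j)\notin T$ is defined there as the signed cost of the cycle it creates. This cycle uses $(i,j)$ and $P_j^T$ forward and $P_i^T$ backward, with any common tail of the two paths removed. Its cost is $c_{ij}+\pi_j^T-\pi_i^T$.

## 4 The simplex method and its convergence

To *pivot* on an arc $(i,j)\notin T$ is to substitute it for the arc of $T$ leaving $i$. The result is again a tree.

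**Algorithm 1** (the layered simplex method of [12]). Choose any tree $T^0$ and set $m=n=0$. While some arc has negative reduced cost with respect to $T^m$, do the following.

1. If $A_n$ contains such an arc, pivot on any one of them to obtain $T^{m+1}$, and increase $m$ by one.
2. Otherwise, increase $n$ by one.

Since the layers exhaust $\mathcal A$, the algorithm either stops or pivots infinitely often. If it stops at $T^M$, we set $T^m=T^M$ for all $m>M$. Write $x^m$, $\pi^m$ and $\bar c^{\,m}$ for the flow, potentials and reduced costs of $T^m$.

**Lemma 4.1.** *Let $T'$ arise from $T$ by a pivot on an arc $(i,j)$ with reduced cost $\delta<0$. Then $\pi^{T'}\le\pi^T$ and $\pi_i^{T'}=\pi_i^T+\delta$. In particular, a sequence of such pivots never returns to an earlier tree.*

*Proof.* A tree path that avoids $i$ is unchanged by the pivot. This applies to $P_j^T$, since $j>i$. Hence $\pi_i^{T'}=c_{ij}+\pi_j^T=\pi_i^T+\delta$. A tree path through $i$ is unchanged up to $i$, so its cost also changes by $\delta$. Thus no potential rises and one strictly falls, which rules out a return. ∎

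**Lemma 4.2.** *For every arc $a$, we have $\bar c^{\,m}_a\ge0$ for infinitely many $m$.*

*Proof.* Suppose that $\bar c^{\,m}_a<0$ for all large $m$. Then the algorithm pivots infinitely often. Also, from some point on, step 2 cannot be taken when $a\in A_n$, so $n$ stays below some bound $N$. Every entering arc then lies in the finite set $A_N$, so only finitely many trees can be reached from $T^0$. Some tree recurs, contrary to Lemma 4.1. ∎

We can now prove [12, Theorem 4.8]. The topology $\sigma$ in that statement is a restriction of the product topology, so convergence of flows means convergence on each arc.

**Theorem 4.3.** *Under Assumptions 1 and 2, for every run of Algorithm 1, the values $Z(x^m)$ are nonincreasing and converge to $Z^\star$, which is finite. Moreover, a subsequence of $(x^m)$ converges on each arc to an extremal optimal solution of $(P)$.*

*Proof.* By Lemma 4.1, each sequence $(\pi_i^m)_m$ is nonincreasing. It lies in $[-w_i,w_i]$, so it has a limit $\pi_i^\star$ in that interval. Hence $\bar c^{\,m}_a\to\bar c_a(\pi^\star)$ for every arc $a$, and Lemma 4.2 gives

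$$\bar c_a(\pi^\star)\ge0\qquad(a\in\mathcal A).\tag{4.1}$$

By (2.2), every feasible flow costs at least $D(\pi^\star)$. On the other hand, $b\ge0$ and $\sum_ib_iw_i<\infty$, so (3.1) and dominated convergence give

$$Z(x^m)=D(\pi^m)\downarrow D(\pi^\star).$$

As the flows $x^m$ are feasible, $Z^\star=D(\pi^\star)$. This proves the first assertion.

Each node has finitely many outgoing arcs. A diagonal selection therefore yields a tree $T^\star$ and indices $m_1<m_2<\cdots$ such that $T^{m_k}$ and $T^\star$ have the same arcs at nodes $1,\dots,k$. By Lemma 3.1, $x^{m_k}$ converges on each arc to the extremal flow $x^{T^\star}$. Each $a\in T^\star$ belongs to $T^{m_k}$ for all large $k$, so $\bar c_a(\pi^\star)=\lim_k\bar c^{\,m_k}_a=0$. Since $x^{T^\star}$ vanishes outside $T^\star$, identity (2.2) gives $Z(x^{T^\star})=D(\pi^\star)=Z^\star$. ∎

If the algorithm stops, the theorem says that its last flow is extremal and optimal.

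## 5 Duality and other pivot rules

The dual problem $(D)$ of [12, Section 7] is to maximize $\sum_ib_i\pi_i$ subject to $\pi_i-\pi_j\le c_{ij}$ on all arcs and $\pi_i\to0$ as $i\to\infty$. The limit $\pi^\star$ recovers the strong duality theorem proved there.

**Corollary 5.1.** *Under Assumptions 1 and 2, the potentials of Algorithm 1 converge at each node to an optimal solution of $(D)$, and its value is $Z^\star$.*

*Proof.* The limit $\pi^\star$ is feasible by (4.1) and because $w_i\to0$. If $\pi$ is feasible, adding its constraints along $P_i^{T^m}$ gives $\pi_i\le\pi_i^m$. Hence $\pi\le\pi^\star$. Since $b\ge0$, the objective at $\pi$ is defined in $[-\infty,\infty)$ and is at most $D(\pi^\star)=Z^\star$. ∎

The layers served only to establish (4.1), so other rules can replace them.

**Corollary 5.2.** *Under Assumptions 1 and 2, the conclusions of Theorem 4.3 also hold if each pivot is made on an arc of most negative reduced cost in the whole network, stopping when no reduced cost is negative.*

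*Proof.* Such an arc exists whenever some reduced cost is negative, because $|\bar c^{\,m}_{ij}|\le3w_i\to0$ and out-degrees are finite. It suffices to verify (4.1), which is clear if the method stops. Otherwise, let $\delta_m=\min_a\bar c^{\,m}_a<0$. By Lemma 4.1, the pivot from $T^m$ lowers $\sum_i\pi_i^m$ by at least $|\delta_m|$. This sum is bounded below by $-\sum_iw_i$, so $\delta_m\to0$, and (4.1) follows. ∎

## 6 Conclusion

On a pure-supply network, convergence of the layered simplex method follows from the monotonicity of its potentials and one summation by parts. Existence of an extremal optimal flow is an outcome of the proof, and degenerate pivots need no separate treatment.

As in [12], a single iteration may require infinitely much data, and we make no claim of finite implementation. We have also not treated the lot sizing extension of [12, Section 6], whose network violates Assumption 1. With both supplies and demands, feasible trees need not point toward infinity, and Lemma 4.1 would need a replacement.
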